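\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lang}{\texorpdfstring{$\lambda$\textsc{Actor}}{LambdaActor}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\D}[1]{\mathit{#1}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\rn}[1]{\textsf{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ab}[1]{\widehat{#1}}
\newcommand{\mb}{\mathfrak{m}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\tick}{\mathrm{tick}}
\newcommand{\enq}{\mathrm{enq}}
\newcommand{\mmatch}{\mathrm{mmatch}}
\newcommand{\newpid}{\mathrm{newpid}}
\newcommand{\fv}{\mathrm{fv}}
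\newcommand{\arity}{\mathrm{arity}}
\newcommand{\aacs}{\alpha_{\mathrm{acs}}}
\newcommand{\amsg}{\alpha_{\mathrm{msg}}}
\newcommand{\rmsg}{\ab{\res}_{\mathrm{msg}}}
\newcommand{\Rall}{R_{\mathrm{all}}}
\newcommand{\Rreach}{R_{\mathrm{reach}}}
\newcommand{\acsto}{\to_{\mathrm{acs}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}

\title{A Short Proof of Soundness for\\ Generated Actor Communicating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Osualdo, Kochems and Ong translate a higher-order Erlang-style program into
an \emph{Actor Communicating System} (ACS), a kind of vector addition system,
and prove that the ACS simulates the program. We give a shorter proof, for
every sound choice of the underlying abstractions. One table of rules defines
both the concrete and the abstract machine, so a single argument replaces the
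rule-by-rule analysis, and a single inequality replaces the counter
calculations. The theorem is proved for every step that does not alter
existing data. The original proof uses this condition tacitly; we show that it
cannot be dropped, and that all program executions satisfy it. For finite
abstractions we also show that the rules generated from reachable abstract
states suffice to simulate executions. The proof follows one mailbox at a
time, and does not need the flow analysis to simulate the program.
\end{abstract}

\section{Introduction}

The subject of this paper is the correctness of a method for verifying Erlang
programs, due to D'Osualdo, Kochems and Ong~\cite{DKO} and implemented in
their tool Soter. The method runs a control-flow analysis, turns each
transition of the analysis into a rule of an ACS, and hands the ACS to a
coverability checker. It rests on their main result, Theorem~3 of~\cite{DKO}:
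if a vector $\vv$ bounds the numbers of processes and messages of each kind in
a program state $s$, and $s\to s'$, then the ACS can move from $\vv$ to a
vector that bounds those numbers in~$s'$.

\paragraph{Challenges.}
Three transition systems are involved: the program, the analysis and the ACS.
The proof in~\cite[Appendices A--C]{DKO} equips each semantic domain with an
order and establishes lemmas on the abstraction of partial maps. It then
argues, rule by rule, that the analysis simulates the program, and writes out
three of the cases. A further lemma is extracted by inspecting that argument,
and four separate counter calculations finish the proof.

\paragraph{A Local Argument.}
Less is needed. The two machines have the same rules, and abstraction merely
renames the time-stamps and data inside a rule instance. Moreover, a step
consults at most one mailbox. Hence the renamed instance fires in any abstract
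state that contains the renamed process states and store cells and
approximates \emph{that one mailbox} (Theorem~\ref{thm:local}). The ACS rule
it generates consumes and produces the same tokens as the concrete step, and
soundness follows by addition (Theorem~\ref{thm:acs}). We never merge the
mailboxes of different processes, and the only orders we use on the analysis
are set inclusion and the given order on mailboxes.

\paragraph{Scope.}
Theorem~\ref{thm:acs}(a) is the theorem of~\cite{DKO} with rules drawn from
all abstract transitions, as they are in the original proof. We make explicit
two assumptions of that proof. Abstraction must commute with the creation of
process identifiers, which we include in the definition of a sound
abstraction. Also, the step must be \emph{stable}, meaning that it does not
alter existing data. Without stability the statement fails on some ill-formed
states (Example~\ref{ex:stable}), but every step of every execution is stable
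(Lemma~\ref{lem:stable}).

Theorem~\ref{thm:acs}(b) treats the ACS that one would compute: the
abstraction is finite, and only reachable abstract states contribute rules.
This ACS simulates all executions. That does not follow from the simulation
theorem for the analysis, \cite[Theorem~1]{DKO}, since the latter fails for
some sound mailbox abstractions (Example~\ref{ex:cfa}). Our proofs rely on no
outside result.

\paragraph{Outline.}
Sections~\ref{sec:acs} and~\ref{sec:sem} recall ACS and the programming
language. Sections~\ref{sec:cfa} and~\ref{sec:gen} define the analysis and the
generated ACS, and state the theorems. Section~\ref{sec:lim} gives the two
counterexamples, and Section~\ref{sec:rel} discusses earlier work. The proofs
are in the appendices. Definitions are those of~\cite{DKO}, in compressed
notation, except where a remark says otherwise.

\paragraph{Notation.}
The empty sequence is $\epsilon$ and concatenation is `$\cdot$'. Finite
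partial maps form the set $A\rightharpoonup B$; the empty map is $[]$, and
$f[a\mapsto b]$ is an update. Vectors are ordered componentwise, and $[x,y]$
is the unit vector with index $(x,y)$.

\section{Actor Communicating Systems}\label{sec:acs}

\begin{definition}[ACS]\label{def:acs}
An ACS consists of sets $P$ of pid-classes, $Q$ of control states and $M$ of
messages, an initial pair in $P\times Q$, and a set $R$ of rules
$\iota\colon q\xrightarrow{\lambda}q'$. A rule consumes a vector $\rr^-$ and
produces a vector $\rr^+$, both indexed by $P\times(Q\uplus M)$:
\[
\begin{array}{llll}
\toprule
 & \lambda & \rr^- & \rr^+\\
\midrule
\text{internal} & \tau & [\iota,q] & [\iota,q']\\
\text{receive} & ?m & [\iota,q]+[\iota,m] & [\iota,q']\\
\text{send} & \iota'!m & [\iota,q] & [\iota,q']+[\iota',m]\\
\text{spawn} & \nu\iota'.q'' & [\iota,q] & [\iota,q']+[\iota',q'']\\
\bottomrule
\end{array}
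\]
For vectors of natural numbers, $\vv\acsto\vv'$ means that
$\vv'=\vv-\rr^-+\rr^+$ for some rule.
\end{definition}

In~\cite{DKO} the sets $P$, $Q$ and $M$ are always finite. The definition
makes sense without this, and we mention finiteness where we use it.

\section{An Operational Semantics for \Lang}\label{sec:sem}

\paragraph{Syntax.}
Fix a program $\Prog$, that is, a closed expression of the grammar
\begin{align*}
e ::={}& x \mid \kw{c}(x_1,\dots,x_n) \mid f \mid e_0(e_1,\dots,e_n)
   \mid \kw{send} \mid \kw{spawn} \mid \kw{self}()\\
 \mid{}& \kw{letrec}\ (x_j=f_j)_j\ \kw{in}\ e
   \mid \kw{case}\ x\ \kw{of}\ (p_j\to e_j)_j
   \mid \kw{receive}\ (p_j\to e_j)_j\\
f ::={}& \kw{fun}(x_1,\dots,x_n)\to e
 \qquad\qquad p ::= x \mid \kw{c}(p_1,\dots,p_n)
\end{align*}
where $\kw c$ is a constructor. For a function $f=\kw{fun}(\vec y)\to e$ in a
block $\Delta=(x_j=f_j)_j$, its \emph{unfolding} is
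$f^\Delta=\kw{fun}(\vec y)\to\kw{letrec}\ \Delta\ \kw{in}\ e$. The finite set
$\D{Loc}$ of \emph{locations} $\ell$ consists of the occurrences of subterms
and patterns in $\Prog$, together with the unfoldings and their bodies. If
$\ell$ is $e_0(e_1,\dots,e_n)$, then $\ell.i$ is $e_i$ and $\arity(\ell)=n$.

\paragraph{States.}
Time-stamps $t\in\D{Time}$ are sequences of locations. Data
$\delta\in\D{Data}$ are closed terms, possibly containing process identifiers
(pids). The other domains are built from these two:
\begin{align*}
\iota\in\D{Pid} &= \D{Loc}\times\D{Time} &
\D{VAddr} &= \D{Pid}\times\D{Var}\times\D{Data}\times\D{Time}\\
\rho\in\D{Env} &= \D{Var}\rightharpoonup\D{VAddr} &
\D{KAddr} &= (\D{Pid}\times\D{Loc}\times\D{Env}\times\D{Time})\uplus\{*\}\\
d\in\D{Value} &= (\D{Loc}\times\D{Env})\uplus\D{Pid} &
\D{ProcState} &= (\D{Loc}\uplus\D{Pid})\times\D{Env}\times\D{KAddr}\times\D{Time}
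\end{align*}
A \emph{continuation} is $\kw{Stop}$ or a frame
$\tup{\ell,d_0\dots d_{i-1},\rho,a}$ with $i\le\arity(\ell)$ and
$a\in\D{KAddr}$. A \emph{fact} is a pair $k\mapsto y$ of one of three kinds: a
pid with a process state, an address in $\D{VAddr}$ with a value, or an
address in $\D{KAddr}$ with a continuation.

A \emph{state} is a pair $s=(H,\mu)$. Here $H$ is a finite set of facts with
distinct keys, which combines the process table and the store of~\cite{DKO}.
The map $\mu$ gives each pid a mailbox $\mb\in\D{Value}^*$, and almost all
mailboxes are empty. The initial state $s_\Prog$ has only empty mailboxes and
the facts
\[
H_0=\{\iota_0\mapsto q_0,\ *\mapsto\kw{Stop}\},\qquad
t_0=\epsilon,\quad \iota_0=(\Prog,t_0),\quad q_0=\tup{\Prog,[],*,t_0}.
\]

\paragraph{Auxiliary Operations.}
Put $\tick(\ell,t)=\ell\cdot t$,
$\newpid((\ell',t'),\ell,t)=(\ell,t\cdot\ell'\cdot t')$ and
$\enq(d,\mb)=\mb\cdot d$. The partial function $\res$ \emph{resolves} a value
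to the term it denotes:
\[
\res(H,\iota)=\iota,\qquad
\res(H,(e,\rho))=e\,[x\mapsto\res(H,H(\rho(x)))\mid x\in\fv(e)].
\]
Matching a pattern $p$ against a value $d$ descends through the constructors
of $d$, following pointers. On success it returns a substitution $\theta$,
which maps each variable of $p$ to the value found at its position, namely $d$
itself or the content of a store cell. Thus
\begin{equation}\label{eq:match}
\res(H,d)=p\,[x\mapsto\res(H,\theta(x))\mid x\in\fv(p)].
\end{equation}
We have $\mmatch(\vec p,\mb,\rho,H)=(i,\theta,\mb')$ when $\mb'$ is $\mb$
without its first message that matches one of the patterns, $p_i$ is the first
pattern which that message matches, and $\theta$ is the substitution.
Variables already bound by $\rho$ restrict which matches succeed, in a way
that will not matter.

\begin{figure}[t]
\small\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{7cm}%
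>{\raggedright\arraybackslash}p{6.4cm}@{}}
\toprule
Rule & Premises & Effect\\
\midrule
\rn{FunEval} &
 $z=\ell$ is an application; $b=(\iota,\ell.0,\rho,t)$ &
 $q'=\tup{\ell.0,\rho,b,t}$; write $b\mapsto\tup{\ell,\epsilon,\rho,a}$\\
\rn{ArgEval} &
 $z=v$; read $a\mapsto\tup{\ell,\vec d,\rho',a'}$;\newline
 $i=|\vec d|+1\le\arity(\ell)$; $b=(\iota,\ell.i,\rho',t)$ &
 $q'=\tup{\ell.i,\rho',b,t}$;\newline
 write $b\mapsto\tup{\ell,\vec d\cdot(v,\rho),\rho',a'}$\\
\rn{Apply} &
 $z=v$; read $a\mapsto\tup{\ell,\vec d,\rho',a'}$; $n=\arity(\ell)$;\newline
 $\vec d\cdot(v,\rho)=(\kw{fun}(x_1,\dots,x_n)\to e,\rho_0)\,d_1\dots d_n$ &
 $q'=\tup{e,\rho_0\oplus[x_j\mapsto d_j]_j,a',\tick(\ell,t)}$\\
\rn{Vars} &
 $z=x$; read $\rho(x)\mapsto(v,\rho')$ &
 $q'=\tup{v,\rho',a,t}$\\
\rn{Self} &
 $z=\kw{self}()$ &
 $q'=\tup{\iota,\rho,a,t}$\\
\rn{Letrec} &
 $z=\kw{letrec}\ \Delta\ \kw{in}\ e$; $\Delta=(x_j=f_j)_j$ &
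 $q'=\tup{e,\rho\oplus[x_j\mapsto(f_j^\Delta,\rho)]_j,a,t}$\\
\rn{Case} &
 $z=\kw{case}\ x\ \kw{of}\ (p_j\to e_j)_j$; read $\rho(x)\mapsto d$;\newline
 $(i,\theta,\mb)=\mmatch(\vec p,\enq(d,\epsilon),\rho,H)$ &
 $q'=\tup{e_i,\rho\oplus\theta,a,t}$\\
\midrule
\rn{Receive} &
 $z=\kw{receive}\ (p_j\to e_j)_j$;\newline
 $(i,\theta,\mb)=\mmatch(\vec p,\mu(\iota),\rho,H)$ &
 $q'=\tup{e_i,\rho\oplus\theta,a,t}$;\newline $\mu(\iota):=\mb$\\
\rn{Send} &
 $z=v$; read $a\mapsto\tup{\ell,(\kw{send},\_)\,\iota',\rho',a'}$ &
 $q'=\tup{v,\rho,a',t}$;\newline $\mu(\iota'):=\enq((v,\rho),\mu(\iota'))$\\
\rn{Spawn} &
 $z=\kw{fun}()\to e$; read $a\mapsto\tup{\ell,(\kw{spawn},\_),\rho',a'}$;\newline
 $\iota'=\newpid(\iota,\ell,t)$; $q''=\tup{e,\rho,*,t_0}$ &
 $q'=\tup{\iota',\rho',a',t}$; write $\iota'\mapsto q''$\\
\bottomrule
\end{tabular}
\caption{The rules of both machines. Every rule also reads $\iota\mapsto q$,
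where $q=\tup{z,\rho,a,t}$, and writes $\iota\mapsto q'$. The letter $v$
ranges over functions, constructor terms, $\kw{send}$, $\kw{spawn}$ and pids.
When $v$ is a pid, $(v,\rho)$ stands for the value $v$, and \rn{Vars} takes
$\rho'=[]$.}
\label{fig:rules}
\end{figure}

\begin{definition}[Concrete Semantics]\label{def:conc}
A \emph{step} $(H,\mu)\to(H',\mu')$ is an instance of a rule of
Figure~\ref{fig:rules}; we call $\iota$ its \emph{active} pid. Facts that are
read must belong to $H$. A fact that is written replaces any fact with the
same key, and \rn{Spawn} also empties the mailbox of $\iota'$. The expression
$\rho\oplus\theta$ denotes $\rho[x\mapsto b_x\mid x\in\mathrm{dom}\,\theta]$,
where
\[
\delta_x=\res(H,\theta(x)),\qquad b_x=(\iota,x,\delta_x,t),
\]
and a rule that uses it writes the facts $b_x\mapsto\theta(x)$.
\end{definition}

\begin{remark}
The rules for $\kw{letrec}$, $\kw{case}$ and returned pids are left to the
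reader in~\cite{DKO}; the versions here are ours. The \rn{Apply} rule printed
there extends $\rho'$ rather than the closure's environment $\rho_0$, which we
take to be a misprint. The proofs of Theorems~\ref{thm:local}
and~\ref{thm:acs}(a) work for either version, and for any further internal
rule built from the same operations.
\end{remark}

Allocation does not test for freshness, so a step may overwrite a cell to
which a pending message points. Call a step \emph{stable} if
$\res(H',d)=\res(H,d)$ whenever the right-hand side is defined. Any step that
overwrites no value cell is stable, and so is any step of an execution:

\begin{lemma}[Stability]\label{lem:stable}
If $s$ is reachable from $s_\Prog$, then all messages in $s$ resolve and every
step from $s$ is stable.
\end{lemma}

\noindent The proof is in Appendix~\ref{apx:stable}.

\section{Parametric Abstract Interpretation}\label{sec:cfa}

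An \emph{abstraction} supplies sets $\ab{\D{Time}}$ and $\ab{\D{Data}}$, an
ordered set $\ab{\D{Mailbox}}$ with least element $\ab\epsilon$, and a map
$\alpha$ into each of them from its concrete counterpart. It also supplies
abstract versions $\ab t_0$, $\ab\tick$, $\ab\newpid$, $\ab\enq$, $\ab\res$
and $\ab\mmatch$ of the auxiliary operations. The last two return sets of
results.

Abstract pids, addresses, environments, values, process states and facts are
built from $\ab{\D{Time}}$ and $\ab{\D{Data}}$ by the equations of
Section~\ref{sec:sem}. We extend $\alpha$ to all these objects, and to
substitutions and sets of facts, in one way: \emph{apply $\alpha$ to each
time-stamp and datum inside the object, and keep the rest.}

\begin{definition}[Sound Abstraction]\label{def:sound}
An abstraction is \emph{sound} if the following hold whenever
$\alpha(H)\subseteq F$ and $\alpha(\mb)\le\ab\mb$.
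\begin{itemize}
\item[(S1)] $\alpha$ commutes with $t_0$, $\tick$ and $\newpid$.
\item[(S2)] $\alpha(\res(H,d))\in\ab\res(F,\alpha(d))$ if $\res(H,d)$ is
  defined.
\item[(S3)] $\alpha(\epsilon)=\ab\epsilon$ for the empty mailbox, and
  $\alpha(\enq(d,\mb))\le\ab\enq(\alpha(d),\ab\mb)$.
\item[(S4)] If $\mmatch(\vec p,\mb,\rho,H)=(i,\theta,\mb')$, then
  $(i,\alpha(\theta),\ab\mb')\in\ab\mmatch(\vec p,\ab\mb,\alpha(\rho),F)$ for
  some $\ab\mb'\ge\alpha(\mb')$.
\end{itemize}
\end{definition}

\begin{remark}
Conditions (S2)--(S4) and the equation for $\tick$ come from Definitions~5
and~6 of~\cite{DKO}, where time is discretely ordered and $\ab\enq$ is
monotone. The equation for $t_0$ is part of their initial abstract state. The
one for $\newpid$ is used without proof in the \rn{Spawn} case of their
Appendix~C. It holds for their time abstraction, truncation to length $k$,
because the first $k$ letters of a concatenation depend only on the first $k$
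letters of each factor.
\end{remark}

\begin{definition}[Abstract Semantics]
An abstract state is a pair $(F,\ab\mu)$, where $F$ is any set of abstract
facts and $\ab\mu\colon\ab{\D{Pid}}\to\ab{\D{Mailbox}}$. A transition
$(F,\ab\mu)\leadsto(F',\ab\mu')$ is an instance of a rule of
Figure~\ref{fig:rules} over the abstract domains and operations, with
$(F,\ab\mu)$ in place of $(H,\mu)$. A call of $\ab\res$ or $\ab\mmatch$
chooses one of the results. Written facts are \emph{added} to $F$. The mailbox
assignments in \rn{Send} and \rn{Receive} overwrite, and the other rules leave
$\ab\mu$ unchanged. The initial state has facts $\alpha(H_0)$ and all
mailboxes $\ab\epsilon$.
\end{definition}

An \emph{image} of a step is an abstract transition by the same rule, in which
each pid, address, environment, value, substitution, time-stamp and process
state of the instance is replaced by its $\alpha$-image, and the locations and
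indices are the same. The \emph{focus} of a step is the recipient $\iota'$ for
\rn{Send}, and the active pid otherwise.

\begin{theorem}[Local Soundness of Analysis]\label{thm:local}
Fix a sound abstraction, and a step $(H,\mu)\to(H',\mu')$ with focus $\jmath$.
If
\[
\alpha(H)\subseteq F\quad\text{and}\quad
\alpha(\mu(\jmath))\le\ab\mu(\alpha(\jmath)),
\]
then the step has an image $(F,\ab\mu)\leadsto(F',\ab\mu')$ with
$\alpha(H')\subseteq F'$ and
$\alpha(\mu'(\jmath))\le\ab\mu'(\alpha(\jmath))$.
\end{theorem}

\noindent The proof is in Appendix~\ref{apx:local}.

\section{Generating the Actor Communicating System}\label{sec:gen}

Messages have an abstraction of their own: a set $\D{Msg}$, a map
$\amsg\colon\D{Data}\to\D{Msg}$ and a set-valued operation $\rmsg$. It is
\emph{sound} if it satisfies the analogue of (S2):
\begin{equation}\label{eq:msg}
\amsg(\res(H,d))\in\rmsg(F,\alpha(d))
\quad\text{if $\alpha(H)\subseteq F$ and $\res(H,d)$ is defined.}
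\end{equation}

\begin{definition}[Generated ACS]\label{def:gen}
Take $P=\ab{\D{Pid}}$, $Q=\ab{\D{ProcState}}$, $M=\D{Msg}$ and the initial
pair $(\alpha(\iota_0),\alpha(q_0))$. A transition from $(F,\ab\mu)$ in which
$\ab\iota$ moves from $\ab q$ to $\ab q'$ generates the rules
$\ab\iota\colon\ab q\xrightarrow{\lambda}\ab q'$ with the following labels.
\begin{center}
\begin{tabular}{lll}
\rn{Receive} & $?m$ & for $m\in\rmsg(F,(p_i,\ab\rho'))$, where $\ab\rho'$ is
  the environment of $\ab q'$\\
\rn{Send} & $\ab\iota'!m$ & for $m\in\rmsg(F,\ab d)$, where $\ab d$ is the
  value sent\\
\rn{Spawn} & $\nu\ab\iota'.\ab q''$ & \\
other rules & $\tau$ &
\end{tabular}
\end{center}
We write $\Rall$ for the set of rules generated by all transitions, and
$\Rreach$ for those generated by transitions from reachable abstract states.
\end{definition}

\begin{remark}
Definition~8 of~\cite{DKO} lists three rules that generate $\tau$, and the
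proof there adds \rn{Vars}. Every internal rule has to be included, since its
steps would otherwise have no counterpart.
\end{remark}

A state is counted by one token for each process and one for each occurrence
of a message:
\[
\aacs(H,\mu)=\sum_{(\iota\mapsto q)\in H}[\alpha(\iota),\alpha(q)]
 \;+\;\sum_{\iota}\ \sum_{d\text{ in }\mu(\iota)}
   [\alpha(\iota),\amsg(\res(H,d))].
\]
As in~\cite{DKO}, writing $\aacs(s)$ presupposes that the messages of $s$
resolve.

\begin{theorem}[Soundness of Generated ACS]\label{thm:acs}
Fix a sound abstraction, a sound message abstraction and a step $s\to s'$.
Suppose that either
\begin{itemize}
\item[(a)] the step is stable and $R=\Rall$; or
\item[(b)] $s$ is reachable from $s_\Prog$, the sets $P$ and $Q$ are finite,
  and $R=\Rreach$.
\end{itemize}
Then for every $\vv\ge\aacs(s)$ there is $\vv'\ge\aacs(s')$ with
$\vv\acsto\vv'$.
\end{theorem}

\noindent The proof is in Appendix~\ref{apx:acs}. Induction along a run,
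with Lemma~\ref{lem:stable}, gives the form used in verification.

\begin{corollary}[Simulation]
Fix sound abstractions, and let $R=\Rall$, or let $P$ and $Q$ be finite and
$R=\Rreach$. Each run $s_\Prog=s_0\to s_1\to\cdots$ is matched by a run
$\aacs(s_\Prog)=\vv_0\acsto\vv_1\acsto\cdots$ with $\aacs(s_i)\le\vv_i$ for
all $i$. In particular, if no vector reachable from $\vv_0$ dominates
$\aacs(s)$, then the program cannot reach $s$.
\end{corollary}

\section{Limitations and Extensions}\label{sec:lim}

\paragraph{Limitations.}
Theorem~3 of~\cite{DKO} is stated for all concrete states. Its proof takes for
granted that a message which stays in a mailbox keeps its counter. On
ill-formed states this can fail, and the statement fails with it.

\begin{example}[Stability cannot be dropped]\label{ex:stable}
Let $\Prog=(\kw{fun}(x,y)\to\kw c(y))(\kw A,\kw B)$, and abstract messages by
cutting terms below depth two. Let $s$ have a single process $\iota$, whose
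state $q$ has $\kw B$ in control and is about to perform \rn{Apply}. The step
writes $\kw B$ to $b=(\iota,y,\kw B,t)$. Suppose that $b$ already holds
$\kw A$, and that the only pending message is $(\kw c(y),[y\mapsto b])$. The
step changes this message from $\kw c(\kw A)$ to $\kw c(\kw B)$.

Starting from $\vv=\aacs(s)$, a matching ACS rule would have to create a token
for $\kw c(\kw B)$ and move the only process token out of $\alpha(q)$. It
would therefore be a send from $\alpha(q)$. But any such rule sends $\kw B$.
\end{example}

Theorem~1 of~\cite{DKO} is the global version of our Theorem~\ref{thm:local}.
Say that $(F,\ab\mu)$ \emph{dominates} $(H,\mu)$ if $\alpha(H)\subseteq F$ and
$\alpha(\mu(\jmath))\le\ab\mu(\alpha(\jmath))$ for \emph{all} pids $\jmath$.
That theorem asserts that, if $u$ dominates $s$ and $s\to s'$, then some
successor of $u$ dominates $s'$. Soundness of the abstraction is not enough
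for this.

\begin{example}[The analysis need not simulate the program]\label{ex:cfa}
Abstract a mailbox by its length in $\{0<1<\infty\}$, where $\infty$ stands
for two or more. Let $\ab\enq$ take $0$ to $1$, and the other elements to
$\infty$. Let $\ab\mmatch$ return nothing on $0$, all triples
$(i,\ab\theta,0)$ on $1$, and all triples $(i,\ab\theta,\infty)$ on $\infty$.
This mailbox abstraction is sound, also in the sense of~\cite{DKO}.

Let $s$ have exactly two processes, both of class $\ab\iota$, both at
$\kw{receive}\ x\to x$, and each holding one message. Let $u$ be the least
abstract state that dominates $s$; it gives $\ab\iota$ the mailbox $1$. Every
transition from $u$ is a \rn{Receive} and resets that mailbox to $0$. After
one concrete step, however, the other process still holds its message. So no
successor of $u$ dominates the new state.
\end{example}

\paragraph{Extensions.}
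The global statement is true if abstract transitions never decrease $\ab\mu$.
This is the case for the set abstraction of mailboxes in~\cite{DKO}, and can
be enforced by replacing assignments with joins. It then follows at once from
Theorem~\ref{thm:local}: that theorem deals with the facts and the focus,
while every other concrete mailbox is unchanged or emptied.

\section{Related Work}\label{sec:rel}

\paragraph{Static Analysis.}
The language, the analysis, the generated ACS and the statement of its
soundness are all due to D'Osualdo, Kochems and Ong. The construction also
appears in D'Osualdo's thesis~\cite{thesis}; our comparisons and corrections
refer only to the arXiv text~\cite{DKO}. Their machines follow Van Horn and
Might~\cite{AAM}, who prove soundness by cases on the rules. Might and Van
Horn~\cite{MVH} treat threads in the same style. They point out that
overwriting is unsafe when an abstract identifier stands for several threads,
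and Example~\ref{ex:cfa} is that phenomenon for mailboxes. Sti\'evenart et
al.~\cite{mailbox} prove sound a range of mailbox abstractions that retain
order or multiplicity.

Writing the rules once, and reducing soundness to conditions on the primitive
operations, is an established technique. It is developed in general by Keidel,
Bach Poulsen and Erdweg~\cite{Keidel} and by Bodin et al.~\cite{skeletal}, and
the proof of Theorem~\ref{thm:local} is an elementary instance. Viewing a
machine state as a collection of facts, and comparing it with a saturated set
of abstract facts, is the approach of Simmons and Pfenning~\cite{SP}.

\paragraph{Model Checking.}
Counting indistinguishable processes with a vector addition system goes back
at least to German and Sistla~\cite{GS}. Our invariant for
Theorem~\ref{thm:acs}(b) allows each process its own abstract witness, in the
spirit of the thread-modular reasoning of Flanagan and Qadeer~\cite{FQ}. We
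use this freedom only in the proof, and do not modify the analysis.

\paragraph{Conclusion.}
The ACS needs the analysis to discover each rule somewhere, and does not need
it to follow the program's run. Our contribution is to build the soundness
proof on this observation. It leaves one argument about rule instances and one
about tokens, and it covers sound mailbox abstractions for which the analysis
itself is not a simulation.

\appendix

\section{Proof of Lemma~\ref{lem:stable}}\label{apx:stable}

\begin{proof}
The rules preserve two syntactic properties of $s_\Prog$. The free variables
of each term are bound, by the accompanying environment, to allocated
addresses; and no cell, frame or mailbox holds a closure $(x,\rho)$ of a bare
variable. Write $\delta(b)$ for the datum inside a value address $b$. We show
by induction along a run that
\begin{equation}\label{eq:datum}
\res(H,H(b))=\delta(b)\quad\text{for every allocated value address }b.
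\end{equation}
With the first property, this implies that all messages resolve.

Initially no value address is allocated. Assume \eqref{eq:datum} and consider
a step from $H$ to $H'$. A value cell of $H'$ is either inherited or written
by $\oplus$, so in both cases
\begin{equation}\label{eq:mixed}
\res(H,H'(b))=\delta(b).
\end{equation}
We prove $\res(H',d)=\res(H,d)$ by induction on the size of the term
$\res(H,d)$, taking closures of bare variables last among values of equal
size. Pids are immediate. Let $d=(e,\rho)$, $x\in\fv(e)$ and $b=\rho(x)$. By
\eqref{eq:datum} and \eqref{eq:mixed}, $\res(H,H'(b))=\res(H,H(b))$. This is a
subterm of $\res(H,d)$, and a proper one unless $e=x$. Hence the induction
hypothesis applies to $H'(b)$ and gives $\res(H',H'(b))=\res(H,H(b))$.
Substituting into $e$ proves the claim. So the step is stable, and stability
turns \eqref{eq:mixed} into \eqref{eq:datum} for $H'$.
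\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{apx:local}

\begin{proof}
Apply $\alpha$ throughout the rule instance. Figure~\ref{fig:rules} and the
definition of $\oplus$ use only four kinds of operation, and each remains
valid.
\begin{enumerate}
\item \emph{Structural operations}: inspecting program text, building or
  decomposing tuples and sequences, consulting or extending environments and
  substitutions, and using $t_0$, $\tick$ or $\newpid$. These commute with
  $\alpha$, by its definition and (S1).
\item \emph{Reading a fact of $H$.} Its image lies in $\alpha(H)\subseteq F$.
\item \emph{Computing $\delta_x$ in $\oplus$.} By (S2), the abstract rule may
  choose $\alpha(\delta_x)$.
\item \emph{Calling $\enq$ or $\mmatch$.} These calls start from the mailbox
  $\mu(\jmath)$ or $\epsilon$, whose images are bounded by
  $\ab\mu(\alpha(\jmath))$ and $\ab\epsilon$ respectively. By (S3) and (S4),
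  the abstract calls can return mailboxes that bound the images of the
  concrete results, with $\ab\mmatch$ returning $i$ and $\alpha(\theta)$.
\end{enumerate}
In particular, no premise asks that a fact be absent or that two objects
differ. So the step has an image from $(F,\ab\mu)$. If the step writes the set
$W$ of facts, the image writes $\alpha(W)$, and therefore
$\alpha(H')\subseteq\alpha(H)\cup\alpha(W)\subseteq F'$. The bound on
$\alpha(\mu'(\jmath))$ comes from item~4 for \rn{Send} and \rn{Receive}, and
is inherited for the other rules.
\end{proof}

\section{Proof of Theorem~\ref{thm:acs}}\label{apx:acs}

Write $s=(H,\mu)$ and $s'=(H',\mu')$.

\begin{lemma}\label{lem:image}
Under the hypotheses of Theorem~\ref{thm:acs}, the step has an image from an
abstract state $(F,\ab\mu)$ with $\alpha(H)\cup\alpha(H')\subseteq F$. In case
(b), this abstract state can be chosen reachable.
\end{lemma}

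\begin{proof}
(a) Apply Theorem~\ref{thm:local} with $F=\alpha(H)\cup\alpha(H')$ and with
$\ab\mu$ constantly $\alpha(\mu(\jmath))$, where $\jmath$ is the focus.

(b) As $P$ and $Q$ are finite, there are finitely many abstract environments
and addresses, and so finitely many abstract facts. Among the fact sets of
reachable abstract states, choose a maximal one, $F$. Let
$U=\{\ab\mu\mid(F,\ab\mu)\text{ is reachable}\}$. Transitions only add facts,
so by maximality $\{F\}\times U$ is closed under $\leadsto$. We claim that
every reachable concrete state $(H,\mu)$ satisfies
\begin{equation}\label{eq:inv}
\alpha(H)\subseteq F\qquad\text{and}\qquad
\forall\jmath\ \exists\ab\mu\in U.\ \
\alpha(\mu(\jmath))\le\ab\mu(\alpha(\jmath)).
\end{equation}
Note that the witness $\ab\mu$ may depend on the pid $\jmath$.

The claim holds for $s_\Prog$, because $\alpha(H_0)\subseteq F$, the set $U$
is non-empty and $\ab\epsilon$ is least. Given a step from a state satisfying
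\eqref{eq:inv}, apply Theorem~\ref{thm:local} with the witness $\ab\mu$ of the
focus. By closure, the image leads to some $(F,\ab\mu')$ with $\ab\mu'\in U$.
Hence $\alpha(H')\subseteq F$, and $\ab\mu'$ is a new witness for the focus.
Every other mailbox is unchanged or emptied, and keeps its old witness. This
proves the claim, and exhibits the required image for every step from a
reachable state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acs}]
The step is stable, by hypothesis or by Lemma~\ref{lem:stable}. Take the image
given by Lemma~\ref{lem:image}; the rules that it generates belong to $R$.

If the step sends or receives a value $d$, then one of these rules carries the
message $m=\amsg(\res(H,d))$. For \rn{Send} this is \eqref{eq:msg}. For
\rn{Receive}, let $\rho'=\rho\oplus\theta$. Then $H'(\rho'(x))=\theta(x)$ for
$x\in\fv(p_i)$, so stability and \eqref{eq:match} give
\[
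\res(H',(p_i,\rho'))=p_i[x\mapsto\res(H,\theta(x))\mid x\in\fv(p_i)]
 =\res(H,d),
\]
and we apply \eqref{eq:msg} to $H'$. Choose that rule. For any other step,
choose the one rule that the image generates.

By Definition~\ref{def:acs}, $\rr^-$ consists of the tokens of the old state
of the active process and of any message received. Likewise $\rr^+$ consists
of the tokens of its new state and of any message sent or process spawned. All
other processes and, by stability, all other messages keep their tokens,
unless a \rn{Spawn} reuses their pid and erases them. Therefore
\[
0\;\le\;\aacs(s')\;\le\;\aacs(s)-\rr^-+\rr^+\;\le\;\vv-\rr^-+\rr^+,
\]
and $\vv'=\vv-\rr^-+\rr^+$ is the required vector.
\end{proof}

\end{document}
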